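# A Short Proof of the Sampling Bound for Optimal Selection Among Independent Normal Alternatives with Known Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst pays for samples from $k$ alternatives and then selects one of them or a known standard. For normal samples with known variances, independent normal priors, and constant positive sampling costs, Chick and Frazier (2012) bounded the number of samples taken by any optimal policy by a constant. We give a short proof that needs neither Bellman's equation nor auxiliary control problems. It compares an optimal policy with two imitations, one that reverses the sign of an observation and one that invents an observation instead of buying it. The proof also lowers the bound for an alternative with sampling variance $\sigma^2$ and cost $c$ from order $(\sigma/c)^2$ to order $\sigma/c$. The new bound is attained when all prior means equal the standard, apart from knife-edge values of the costs. We also give a concise derivation of their optimal procedure for $k=1$ in continuous time.

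*Key words:* ranking and selection; sequential sampling; Bayesian; coupling; optimal stopping

---

This paper concerns how long one should sample before choosing among alternatives whose mean rewards are unknown. In a simulation study, for instance, each replication improves the final choice of design but consumes resources. An optimal policy weighs these two effects, and no budget is imposed on it in advance.

Chick and Frazier (2012), henceforth CF, obtain two principal results on optimal policies for independent normal alternatives with known variances. Their Proposition 3 says that, for any number of alternatives, the total sample size has a deterministic bound. Their Propositions 4–6 and an accompanying free boundary problem describe the optimal procedure for one alternative observed in continuous time. The bound has the longest proof and is our main subject, but we prove both results.

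Section 1 proves the bound in a stronger form and shows when it is attained. Section 2 treats the continuous-time problem. None of CF's lemmas or propositions is used in the proofs.

Truncation of Bayes procedures for a single stream of data is a classical topic (Ray 1965). For selection problems, Hay et al. (2012, Theorem 9) show that stopping is optimal on any set of states that is closed under transitions and on which one-step lookahead stops. Applied to normal samples, that principle leads to our cutoff when $k=1$. When $k>1$, it says to stop once *all* alternatives have reached their cutoffs. It does not limit the samples from one alternative while another remains uncertain.

The closest work is CF's own proof, which is the only one we know for general $k$. Chick et al. (2026) still cite it for this result. It bounds a $Q$-factor by the value of a problem in which one mean is revealed. Two lemmas compare that value with the value of a problem in which the mean is frozen, and then with the original value. Bellman's equation finishes the argument. We replace this chain with one linear identity, applied twice. We keep CF's final estimate, which uses the expected positive part of a normal variable.

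Two other ideas have precedents. Imitating a policy by feeding it simulated data is familiar from the comparison of experiments (Blackwell 1953). Our sign reversal stands in for monotonicity of the value in the prior sample size, a property that Yu (2011) proves for bandits by induction and convex ordering.

## 1. A Bound on the Number of Samples

### 1.1. The Selection Problem

Alternative $0$ is a standard with known mean $U_0=m$. For $i=1,\ldots,k$, the means

$$U_i\sim\mathrm{Normal}(\mu_{i,0},\sigma_i^2/n_{i,0})$$

are independent, where $\sigma_i>0$ and $n_{i,0}>0$ are known real numbers. Given the means, the samples $X_{i,j}\sim\mathrm{Normal}(U_i,\sigma_i^2)$, $j\ge1$, are independent. Each sample from alternative $i$ costs $c_i>0$.

A policy $\delta$ requests samples one at a time, stops almost surely, and selects an alternative $I\in\{0,\ldots,k\}$. It may use past observations and independent randomization. Let $N_i$ be the number of samples it takes from alternative $i$, and let $T=\sum_iN_i$. The policy is *optimal* if it maximizes

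$$V^\delta=\mathrm E\Big[U_I-\sum_{i=1}^kc_iN_i\Big].$$

CF's policies draw each action from a distribution that depends only on the stage and the current posterior. As they note, this restriction loses no reward. Drawing each action of a general policy from its conditional law given the current state preserves the state–action distribution at every stage (Bertsekas and Shreve 1978, Proposition 9.1). A policy that is optimal in their sense is therefore optimal in ours.

We express the data as independent standard normal variables. The posterior mean of $U_i$ after $j$ of its samples is

$$M_{i,j}=\frac{n_{i,0}\mu_{i,0}+X_{i,1}+\cdots+X_{i,j}}{n_{i,0}+j}.$$

This is a Gaussian martingale with $\mathrm E(U_i-M_{i,j})^2=\sigma_i^2/(n_{i,0}+j)$. Its increments are thus independent, with variances

$$d_{i,j}^2=\frac{\sigma_i^2}{(n_{i,0}+j-1)(n_{i,0}+j)},$$

which decrease in $j$. Writing $M_{i,j}-M_{i,j-1}=d_{i,j}Z_{i,j}$ with $d_{i,j}>0$ gives

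$$U_i=\mu_{i,0}+\sum_{j\ge1}d_{i,j}Z_{i,j}\quad\text{in }L^2,\tag{1}$$

where all the $Z_{i,j}$ are independent standard normals. The vectors $(X_{i,1},\ldots,X_{i,j})$ and $(Z_{i,1},\ldots,Z_{i,j})$ determine each other. We may therefore regard the $j$th sample from alternative $i$ as revealing $Z_{i,j}$.

### 1.2. The Bound and Its Proof

Let $r_i=\sigma_i^2/(2\pi c_i^2)$. Let $L_i$ be the number of integers $\ell\ge1$ for which $d_{i,\ell}/\sqrt{2\pi}\ge c_i$, or equivalently

$$(n_{i,0}+\ell-1)(n_{i,0}+\ell)\le r_i.\tag{2}$$

We write $x^+=\max\{x,0\}$ and $\mathrm E[Y;A]=\mathrm E[Y\mathbf 1_A]$.

**Proposition 1.** *In the model of §1.1, every optimal policy satisfies $N_i\le L_i$ almost surely for each $i$. In particular, almost surely,*

$$T\le\sum_{i=1}^kL_i\le\sum_{i=1}^k\big(1+\min\{r_i,\sqrt{r_i}\}-n_{i,0}\big)^+.\tag{3}$$

**Proof.** Fix an optimal policy $\delta$ and an alternative $i$. Drop the subscript $i$ from $Z_{i,j}$, $d_{i,j}$, $c_i$, and $N_i$. By (1),

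$$V^\delta=K+\sum_{j\ge1}d_ja_j,\qquad a_j=\mathrm E[Z_j;\,I=i],\tag{4}$$

where the finite number $K$ is the expected net reward when selecting $i$ pays $\mu_{i,0}$ in place of $U_i$.

Suppose that we answer $\delta$'s requests for alternative $i$ with another i.i.d. standard normal sequence $(Z'_j)$, independent of the other alternatives and of $\delta$'s randomization. The joint law of $\delta$'s inputs and decisions does not change. Hence the new selection $I'$ satisfies $\mathrm E[Z'_j;I'=i]=a_j$, and $K$ is unchanged if every request is charged. We use two such sequences.

*Reverse a sign.* Report $-Z_j$ in place of $Z_j$ for a single $j$. Then $\mathrm E[Z_j;I'=i]=-a_j$, so the reward changes by $-2d_ja_j$. Optimality gives $a_j\ge0$ for every $j$.

*Invent a sample.* Fix $\ell\ge1$ and let $p=\mathrm P(N\ge\ell)$. Report

$$Z_1,\ldots,Z_{\ell-1},\ \xi,\ Z_\ell,\ Z_{\ell+1},\ldots,$$

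where $\xi$ is an independent standard normal that we generate ourselves. This is a valid policy, because real samples are still bought in order and only on request. The $\ell$th request is now free, which saves $cp$ in expectation. Also, $\mathrm E[Z_j;I'=i]$ equals $a_j$ for $j<\ell$ and $a_{j+1}$ for $j\ge\ell$. Optimality and the inequality $d_ja_{j+1}\ge d_{j+1}a_{j+1}$ give

$$cp\le\sum_{j\ge\ell}d_ja_j-\sum_{j\ge\ell}d_ja_{j+1}\le d_\ell a_\ell.\tag{5}$$

The events $\{N\ge\ell\}$ and $\{I=i,\,N<\ell\}$ are decided without seeing $Z_\ell$, so each is independent of it. Therefore

$$a_\ell=\mathrm E[Z_\ell;\,I=i,\,N\ge\ell]\le\mathrm E[Z_\ell^+;\,N\ge\ell]=p/\sqrt{2\pi}.$$

With (5), this forces $p=0$ whenever $d_\ell/\sqrt{2\pi}<c$. Thus $N_i\le L_i$.

Finally, suppose that $L_i\ge1$ and put $\ell=L_i$ in (2). The second factor exceeds both $1$ and the first factor. Hence $n_{i,0}+L_i-1\le\min\{r_i,\sqrt{r_i}\}$, which gives (3). Q.E.D.

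### 1.3. Comparison with the Earlier Bound

CF's Proposition 3 reads $T\le\sum_i(1+r_i-n_{i,0})$. This follows from (3) when $n_{i,0}\le1+r_i$ for all $i$, a condition that the last step of their proof uses implicitly. For general priors, each summand must be read as its positive part, and that version also follows from (3). Some correction is necessary, because the printed bound is negative when $k=1$ and $n_{1,0}>1+r_1$.

The improvement can be large. CF's experiments use $\sigma_i=10^5$, $c_i=1$, and $n_{i,0}=1$. Their bound then allows about $1.6\times10^9$ samples per alternative, whereas $L_i=39{,}893$.

The quantity $d_{i,\ell}/\sqrt{2\pi}$ is the one-step value of information, or knowledge gradient (Frazier et al. 2008), when alternative $i$ is tied with its best competitor. Near ties can persist, and so the cutoffs can be reached.

**Proposition 2.** *In the model of §1.1, suppose that $\mu_{i,0}=m$ for all $i$ and that equality does not hold in (2) for any $i$ and $\ell$. Then, under every optimal policy, $T=\sum_iL_i$ with positive probability.*

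This proposition, and Propositions 4 and 5 below, are proved in the appendix.

## 2. One Alternative and a Known Standard in Continuous Time

We now take $k=1$ and omit the index $i$. Given $U\sim\mathrm{Normal}(\mu_0,\sigma^2/n_0)$, the analyst observes a Brownian motion $Y_t$ with drift $U$, volatility $\sigma$, and $Y_0=n_0\mu_0$. The posterior mean is $\mu_t=Y_t/(n_0+t)$. The value of the problem is

$$B(m,\mu_0,n_0)=\sup_T\mathrm E[\max\{m,\mu_T\}-cT],$$

where $T$ ranges over finite stopping times.

### 2.1. Reduction to a Standard Problem

We use CF's change of variables, which follows Chernoff (1961). Set

$$\beta=c^{-1/3}\sigma^{-2/3},\qquad\gamma=c^{2/3}\sigma^{-2/3},\qquad s=1/(\gamma n_0).$$

Because $\beta^2\sigma^2=1/\gamma$, the continuous Gaussian martingale $\beta(\mu_t-\mu_0)$ has variance $u=s-1/(\gamma(n_0+t))$. Indexed by $u\in[0,s)$, it is a standard Brownian motion $W_u$. The scaled cost $\beta ct=\gamma t$ equals

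$$\kappa_s(u)=\frac1{s-u}-\frac1s.$$

For $w\in\mathbb R$ and $s>0$, define

$$\tilde B(w,s)=\sup_{\tau<s}\mathrm E[(w+W_\tau)^+-\kappa_s(\tau)],\tag{6}$$

where $\tau$ ranges over stopping times of $W$. The deterministic time change matches the stopping times of the two problems, so we have shown the following.

**Proposition 3.** $B(m,\mu_0,n_0)=m+\beta^{-1}\tilde B\big(\beta(\mu_0-m),\,1/(\gamma n_0)\big)$.

This is CF's Proposition 4. Their statement prints $n_0$ as the last argument, although their derivation gives $1/(\gamma n_0)$.

### 2.2. The Optimal Stopping Boundary

Let $G(w,s)=\tilde B(w,s)-w^+\ge0$ be the value of the option to sample, and let $\mathscr C=\{(w,s):s>0,\ G(w,s)>0\}$.

**Proposition 4.** *We have $G(w,s)=\tilde B(-|w|,s)$. Moreover, $\mathscr C=\{(w,s):|w|<b(s)\}$ for a function $b$ with $0\le b(s)\le s^2/4$.*

This contains CF's Propositions 5 and 6. The identity for $G$ combines their reflection and monotonicity arguments. The expression $s^2/4$ is the known asymptotic form of the boundary for small $s$ (Bather 1962, Breakwell and Chernoff 1964). Fudenberg et al. (2015) obtain the band structure and further properties of the boundary in an equivalent model.

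**Proposition 5.** *In (6), it is optimal to stop the first time that $(w+W_u,s-u)\notin\mathscr C$. For every $s>0$, we have $b(s)>0$, and $\tilde B(\cdot,s)$ is continuously differentiable. On $\mathscr C$,*

$$\tfrac12\tilde B_{ww}-\tilde B_s=1/s^2.\tag{7}$$

*At every boundary point of $\mathscr C$ with $s>0$, we have $\tilde B=w^+$ and $\tilde B_w=\mathbf 1_{\{w>0\}}$.*

These are the free boundary conditions (12)–(14) of CF, who refer to Chernoff (1961) and Bather (1970) for the condition on $\tilde B_w$. We prove that condition directly. The proof makes precise the familiar observation that waiting for a time $h$ at a kink earns order $\sqrt h$ and costs order $h$ (see, e.g., Dixit 1993).

In the original coordinates, it is optimal to sample as long as

$$|\mu_t-m|<\beta^{-1}b\big(1/(\gamma(n_0+t))\big).$$

## 3. Conclusion

For independent normal alternatives with known variances, the expected reward of a fixed policy is linear in the step sizes of the posterior means. Two elementary changes to the policy's input then give a separate sampling cutoff for each alternative. That cutoff depends on neither the prior means nor the competing alternatives. The argument needs independent, symmetric increments with deterministic step sizes, and we make no claim for unknown variances or correlated priors.

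## Appendix. Remaining Proofs

**Proof of Proposition 2.** Choose $\varepsilon>0$ such that $d_{i,j}/\sqrt{2\pi}-c_i>2\varepsilon$ for all $i$ and all $1\le j\le L_i$. Let $A$ be the event that the policy stops with every posterior mean within $\varepsilon$ of $m$ and with $N_i<L_i$ for some $i$.

On $A$, selecting at once has conditional expected reward at most $m+\varepsilon$. Taking one more sample from such an $i$, and then selecting the better of $i$ and the standard, earns at least

$$m-\varepsilon+d_{i,N_i+1}/\sqrt{2\pi}-c_i>m+\varepsilon.$$

Optimality therefore requires $\mathrm P(A)=0$.

With positive probability, $|M_{i,j}-m|<\varepsilon$ for all $i$ and all $j\le L_i$. On this event, Proposition 1 and $\mathrm P(A)=0$ imply that $N_i=L_i$ for every $i$, almost surely. Q.E.D.

**Proof of Proposition 4.** Every $\tau$ in (6) is bounded, so $\mathrm EW_\tau=0$ and $\mathrm EW_\tau^2=\mathrm E\tau$. Because $x^+=x+(-x)^+$ and $-W$ is also a Brownian motion,

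$$\tilde B(w,s)=w+\tilde B(-w,s).$$

Hence $G(w,s)=\tilde B(-|w|,s)$. By (6), $\tilde B$ is nondecreasing and 1-Lipschitz in $w$. The set $\{w:G(w,s)>0\}$ is therefore of the form $\{|w|<b(s)\}$ with $b(s)\in[0,\infty]$.

To bound $b$, we use a quadratic majorant, a standard device (cf. Graversen and Peskir 1997). The inequalities $(x-s^2/4)^+\le x^2/s^2$ and $\kappa_s(u)\ge u/s^2$ give

$$\tilde B(-s^2/4,s)\le\sup_{\tau<s}\mathrm E[W_\tau^2-\tau]/s^2=0.$$

Thus $b(s)\le s^2/4$. Q.E.D.

**Proof of Proposition 5.** We use two textbook facts (Peskir and Shiryaev 2006, §§2 and 7).

(i) Consider optimal stopping of Brownian motion on a closed, bounded time interval, with a payoff that is continuous in time and space and grows at most linearly in space. The value process is a supermartingale, and it is a martingale up to the first time it equals the payoff.

(ii) Suppose that a function is continuous on a closed space–time rectangle. If, from every starting point, it is a martingale along space–time Brownian motion until exit, then it is a smooth solution of the corresponding heat equation in the interior.

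*Continuity.* Brownian scaling gives

$$s\tilde B(w,s)=\sup_{\tau<1}\mathrm E\Big[(sw+s^{3/2}W_\tau)^+-\frac{\tau}{1-\tau}\Big].$$

Because $\mathrm E|W_\tau|\le1$, the right side is 1-Lipschitz in each of $sw$ and $s^{3/2}$. So $\tilde B$ is locally Lipschitz on $s>0$, and $\mathscr C$ is open. The same estimate gives $G(w,s)\le\sqrt s$.

*Optimality and (7).* Fix $(w,s)$ and $0<\varepsilon<\sqrt s$. Define

$$R_u=\tilde B(w+W_u,s-u)-\kappa_s(u),\qquad\tau_\varepsilon=\inf\{u\ge0:G(w+W_u,s-u)\le\varepsilon\}.$$

The bound on $G$ shows that $\tau_\varepsilon\le s-\varepsilon^2$.

For $0<\eta<\varepsilon^2$, restrict (6) to $\tau\le s-\eta$, so that (i) applies. Truncating a stopping time in this way does not raise its cost, and it changes $W_\tau$ by at most $\sqrt\eta$ in $L^2$. The restricted value is thus within $\sqrt\eta$ of $\tilde B$ at every state. In particular, it exceeds the payoff from stopping at all times before $\tau_\varepsilon$. Letting $\eta\downarrow0$ in (i) shows that $R$ is a supermartingale on $[0,s)$ and a martingale up to $\tau_\varepsilon$. Consequently,

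$$\tilde B(w,s)\le\varepsilon+\mathrm E[(w+W_{\tau_\varepsilon})^+-\kappa_s(\tau_\varepsilon)].\tag{8}$$

As $\varepsilon\downarrow0$, the times $\tau_\varepsilon$ increase to a limit $\tau_0\le s$. By (8), $\mathrm E\kappa_s(\tau_\varepsilon)\le\varepsilon+\sqrt s$, so $\tau_0<s$ almost surely. By continuity of $G$, the time $\tau_0$ is the first exit from $\mathscr C$. Dominated convergence for the reward and monotone convergence for the cost in (8) show that $\tau_0$ is optimal.

Every closed rectangle in $\mathscr C$ lies in $\{G>\varepsilon\}$ for some $\varepsilon>0$. The martingale property of $R$ therefore lets us apply (ii) to $\tilde B(w,s)-1/s$, which gives (7).

*Boundary conditions.* By (6), $\tilde B(\cdot,s)$ is convex. Let $J\ge0$ be the jump in its slope at $w$. Convexity, and then the supermartingale inequality started at $(w,s+h)$, give

$$\tilde B(w,s)+J\sqrt{h/(2\pi)}\le\mathrm E\tilde B(w+W_h,s)\le\tilde B(w,s+h)+\kappa_{s+h}(h)=\tilde B(w,s)+O(h).$$

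Letting $h\downarrow0$ yields $J=0$. The convex function $\tilde B(\cdot,s)$ is thus differentiable, and hence continuously differentiable. It cannot coincide with $w^+$ everywhere, so $b(s)>0$.

A boundary point with $s>0$ lies outside the open set $\mathscr C$, so $G=0$ and $w\ne0$ there. The nonnegative function $G(\cdot,s)$ is differentiable and has a minimum at that point, so $G_w=0$. Q.E.D.
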